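\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Exact finite-blocklength communication over the quantum erasure channel with delayed classical feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
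Wilde recently showed that, with immediate classical feedback and no initial entanglement, the best probability of conveying one of $M$ equiprobable messages through $n$ uses of a $d$-dimensional quantum erasure channel is $\E[\min\{1,d^K/M\}]$, where $K$ counts the unerased uses. He asked which restrictions on the feedback preserve an exact formula. We determine exactly which feedback schedules preserve his formula when $d$ is a prime power and the erasure probability lies strictly between zero and one. It holds for all $M$ if and only if the feedback delay is at most $\max\{3,d\}$ channel uses, where immediate feedback has delay one. The threshold is $d+1$ if $M$ is restricted to powers of $d$. It is $d$ for the extension of the formula to all message distributions. The attaining protocols are classical, while the impossibility results allow entangled inputs, quantum memories, and arbitrary receiver instruments. For prime powers $d\geq3$, it follows that $\lceil n/d\rceil-1$ feedback reports at fixed times are necessary and sufficient for the formula to hold for all $M$. In dimensions that are not prime powers we give upper and lower bounds on the thresholds. In particular, delay three preserves Wilde's formula in every dimension.
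\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}
A quantum erasure channel delivers a $d$-dimensional system intact with probability $1-p$, and otherwise tells the receiver that the system was lost~\cite{BDS97}. It is one of the few channels for which a finite-blocklength coding problem has been solved exactly. Wilde~\cite[Theorem~4.1]{Wilde26} proved that the optimal success probability for $M$ equiprobable messages and $n$ uses, with classical feedback and without initial entanglement, is
\begin{equation}
 s_n(M)\coloneqq\E\!\left[\min\!\left\{1,\frac{d^K}{M}\right\}\right],
 \qquad K\sim\mathrm{Binomial}(n,1-p).
 \label{eq:formula}
\end{equation}
In his protocol, the sender learns the fate of each transmission before preparing the next one. He also showed that four qubit transmissions without feedback cannot reach $s_4(4)$.

Some feedback is therefore needed, and it is natural to ask how promptly it has to arrive. The question of delayed or noisy acknowledgments is posed in~\cite[Section~9.2]{Wilde26}. An answer has two parts. A protocol attaining \eqref{eq:formula} must be optimal for every erasure pattern at once, although the sender does not know the most recent part of the pattern. An impossibility proof must cover quantum encodings, which can strictly outperform classical ones when feedback is missing~\cite[Section~7]{Wilde26}.

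\subsection{Summary of results}
We say that a feedback schedule has delay at most $\tau$ if the report on use $i$ is always available for preparing use $i+\tau$. The setting of~\cite{Wilde26} is $\tau=1$. Our main result, Theorem~\ref{thm:main}, implies that for a prime power $d$, for $0<p<1$, and for every blocklength and schedule,
\begin{equation}
 \text{the optimum equals $s_n(M)$ for all $M$}
 \quad\Longleftrightarrow\quad
 \tau\leq\max\{3,d\}.
 \label{eq:intro-main}
\end{equation}
For packets of eight qubits, for example, a delay of $256$ uses costs nothing, whereas a delay of $257$ causes a strict loss for some $M$.

Theorems~\ref{thm:powers} and~\ref{thm:priors} treat a smaller and a larger class of messages. For a distribution $\pi$, let $\Pi(N)$ be the total probability of its $N$ most likely messages. For prime-power $d$ and $0<p<1$, the three thresholds are as follows.
\begin{center}
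\begin{tabular}{lll}
\toprule
Class of messages & Optimum with immediate feedback & Largest delay without loss\\
\midrule
Uniform, $M$ a power of $d$ & $s_n(M)$ & $d+1$\\
Uniform, all $M$ & $s_n(M)$ & $\max\{3,d\}$\\
All distributions & $\E[\Pi(d^K)]$ & $d$\\
\bottomrule
\end{tabular}
\end{center}
The impossibility statements hold in every dimension. When $d$ is not a prime power, the achievability statements hold with $d$ in the last column replaced by its smallest prime-power factor, and we do not determine the exact thresholds.

The hardest step is to exclude delay $d+1$ in \eqref{eq:intro-main} when $d\geq3$. Every power of $d$ is attainable at this delay, so we use $M=d^{d-1}+1$. For this message size, the equality conditions on a single erasure pattern no longer force the codewords to be orthogonal or unentangled. We associate a Hamming-ball projector with each product codeword and derive a contradiction from the partial traces of the sum of these projectors.

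Two consequences follow for prime powers $d\geq3$. First, the $n-1$ acknowledgments of~\cite{Wilde26} can be replaced by $\lceil n/d\rceil-1$ integers from $\{0,\ldots,d\}$, and no schedule with fewer reports preserves the formula for all $M$. Second, if reports are lost independently with probability $\eta$, then the largest loss over all $M$ has exact order $\eta^d$ for each fixed $n>d$.

\subsection{Relation to prior work}
Ding \textit{et al}.~found the feedback-assisted classical capacity of the quantum erasure channel~\cite{DQSW19} and proved its strong converse~\cite{DKQSW23}. Capacity bounds for more general channels appear in~\cite{Wilde26b}. These results do not detect delay, since the erasure capacity is attained without feedback. Our starting point is the exact formula of~\cite{Wilde26}. We use its fixed-control representation of a feedback protocol, and we extend the purity argument behind its Theorem~6.1. That theorem is the case $d=2$, $n=\tau=4$, $M=4$ of our Theorem~\ref{thm:powers}.

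For classical erasure channels, finite-blocklength bounds and repetition until acknowledgment are discussed in~\cite{PPV10,PPV11}. Unreliable and blockwise feedback have been studied through delay exponents and throughput~\cite{Sahai07,JKW14}. We are not aware of an earlier determination of the delays that preserve \eqref{eq:formula}, even for classical encoders.

Our protocols are assembled from known combinatorial objects. The polynomial expansions in Section~\ref{subsec:poly} are those behind the sequences of Faure and Niederreiter~\cite{Faure82,Nied87}. They also give the universally decodable matrices introduced by Tavildar and Viswanath~\cite{TV06} and constructed by Vontobel and Ganesan~\cite{VG05}, who noted that at most $d+1$ such matrices exist over a field of order $d$, apart from a trivial case. Here the expansions are carried by interleaved retransmission streams. Lemma~\ref{lem:color} is a standard equitable-coloring result; see~\cite{NW87,Schrijver03}. The count-only reports of Section~\ref{sec:consequences} resemble the acknowledgment of degrees of freedom in network coding~\cite{SSM08}.

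On the converse side, the two counts in Lemma~\ref{lem:rigid} are versions of the classical Plotkin and Hamming bounds. The first is close to the bound of Musto and Vicary on mutually orthogonal quantum Latin squares~\cite[Theorem~18]{MV18}; see also~\cite{BS26}. The second part of Lemma~\ref{lem:redundant} is a special case of the splitting theorem of Lovitz and Petrov~\cite{LP23}, and we include a short proof.

\subsection{Organization of the paper}
Section~\ref{sec:model} defines schedules and protocols, and Section~\ref{sec:window} analyzes a stretch of channel uses during which no new feedback arrives. Section~\ref{sec:exact} states the three theorems and constructs the protocols. Sections~\ref{sec:gap} and~\ref{sec:critical} prove the converses. Section~\ref{sec:consequences} treats infrequent and lost reports, and Section~\ref{sec:conclusion} concludes.

\section{Notation and communication model}\label{sec:model}

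\subsection{The channel and the message}
All systems are finite dimensional, and $[n]\coloneqq\{1,\ldots,n\}$. The channel is $X\mapsto(1-p)X+p\Tr[X]\ket e\bra e$, with input dimension $d\geq2$ and a flag $\ket e$ orthogonal to the input space. Throughout, $0<p<1$. The \emph{pattern} $S\subseteq[n]$ of unerased uses has probability $(1-p)^{|S|}p^{n-|S|}>0$, whatever the message and the protocol, and $K\coloneqq|S|$. Write $d$ as a product of powers of distinct primes, and let $\lambda$ be the smallest of these powers. Thus $\lambda=d$ exactly when $d$ is a prime power.

The message $m\in[M]$ has probabilities $\pi_1\geq\cdots\geq\pi_M$, and $\pi_m\coloneqq0$ for $m>M$. Set
\begin{equation}
 \Pi(N)\coloneqq\pi_1+\cdots+\pi_N,\qquad s_n(\pi)\coloneqq\E[\Pi(d^K)].
\end{equation}
For the uniform distribution we write $M$ in place of $\pi$, in agreement with \eqref{eq:formula}.

For an operator $N$ on several sites, $N_A$ is its partial trace onto the set $A$, and $\bar A$ is the complement of $A$. A state with a pure marginal on $A$ is a product across $A$ and $\bar A$. Consequently,
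\begin{equation}
 \rho_A\text{ and }\rho_{A'}\text{ pure}
 \quad\Longrightarrow\quad
 \rho_{A\cap A'}\text{ and }\rho_{A'\setminus A}\text{ pure}.
 \label{eq:purity}
\end{equation}

\subsection{Feedback schedules}
A \emph{schedule} is a nondecreasing integer-valued function $a$ on $[n]$ with $0\leq a(i)<i$. Its \emph{delay} is
\begin{equation}
 \tau\coloneqq\max_{i\in[n]}\,(i-a(i)).
\end{equation}
A constant delay corresponds to $a(i)=\max\{0,i-\tau\}$. The definition also covers variable delays and feedback sent in batches.

Alice and Bob start in a product state. Bob may send an initial classical report $f_0$, which can supply shared randomness. After use $i$, he applies an arbitrary instrument to his memory and the new output, obtaining a classical report $f_i$. Alice prepares input $i$ by applying to her quantum memory a channel selected by $m$ and $f_0,\ldots,f_{a(i)}$. After use $n$, Bob measures and outputs an estimate $\widehat m$. There is no other communication. Memories and report alphabets may have any finite size.

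Let $P_a^*(\pi)$ be the supremum of the success probability over these protocols. For a given protocol, we write
\[
 x_m(S)\coloneqq\Pr(\widehat m=m\mid m,S),\qquad P_S\coloneqq\sum_m\pi_mx_m(S).
\]

\section{The dimension bound and silent windows}\label{sec:window}
An interval $J=\{b+1,\ldots,b+L\}\subseteq[n]$ is \emph{silent} if $a(b+L)\leq b$. Alice then prepares all inputs in $J$ without any report on them. A silent window of length $L\geq1$ exists if and only if $\tau\geq L$. We also allow $L=0$ with $b=n$. The next lemma adapts the representation in~\cite[Section~3]{Wilde26} so that all patterns inside a silent window use the same states.

\begin{lemma}[Fixed-control representation]\label{lem:window}
Fix a protocol, a silent window $J$, and a set $S_0\subseteq[b]$. Let $Q_0$ be the joint input system of the uses in $S_0$. There are a finite POVM $(E_f)_f$ on $Q_0$, states $\rho^{m,f}$ on $Q_0Q_J$, and operators $T^S_{f,m}\geq0$ on $Q_0Q_S$ for $S\subseteq J$, such that
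\begin{equation}
 \sum_mT^S_{f,m}=E_f\otimes I_S,\qquad
 \sum_f\Tr[E_f\rho^{m,f}_0]=1,\qquad
 x_m(S_0\cup S)=\sum_f\Tr[T^S_{f,m}\rho^{m,f}_{0S}].
 \label{eq:window}
\end{equation}
\end{lemma}
\begin{proof}
Let $f=(f_0,\ldots,f_b)$. The first $b+L$ encoders depend only on $m$ and $f$. Run them with these controls prescribed, and trace out everything except $Q_0Q_J$. This gives a normalized state $\rho^{m,f}$ that does not depend on $S$.

Bob's operations through use $b$, with flags at the erased positions, define completely positive maps $\mathcal D_f$ from $Q_0$ to his memory. Their sum is a channel, so the operators $E_f\coloneqq\mathcal D_f^\dagger(I)$ form a POVM. On the pattern $S_0\cup S$, later reports cannot affect any system that reaches Bob. His remaining operations therefore amount to a POVM $(\Lambda^{S,f}_m)_m$ on his memory and $Q_S$. Put $T^S_{f,m}\coloneqq(\mathcal D_f^\dagger\otimes\mathrm{id})(\Lambda^{S,f}_m)$, which gives the first identity.

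Once $f$ is fixed, each encoder commutes with Bob's earlier operations, because they act on different systems. Hence $\Pr(f,\widehat m\mid m,S_0\cup S)=\Tr[T^S_{f,\widehat m}\rho^{m,f}_{0S}]$. Summing over $f$ and $\widehat m$ gives the second identity. Summing over $f$ with $\widehat m=m$ gives the third.
\end{proof}

Taking $L=0$ and using $\rho^{m,f}\leq I$ recovers the bound $\sum_mx_m(S)\leq d^{|S|}$ of~\cite{Wilde26} for every pattern $S$. With $N=d^{|S|}$, it follows that
\[
 \Pi(N)-P_S\geq\pi_N\sum_{m\leq N}(1-x_m(S))-\pi_{N+1}\sum_{m>N}x_m(S)
 \geq(\pi_N-\pi_{N+1})\sum_{m\leq N}(1-x_m(S)),
\]
where $x_m(S)\coloneqq0$ for $m>M$. We obtain the \emph{dimension bound}
\begin{equation}
 P_S\leq\Pi(d^{|S|}),\qquad\text{and hence}\qquad P_a^*(\pi)\leq s_n(\pi).
 \label{eq:dimension}
\end{equation}
If $\pi_N>\pi_{N+1}$, equality on $S$ forces $x_m(S)=1$ for all $m\leq N$.

A \emph{code of length $L$} consists of states $\rho^m$ on $L$ sites of dimension $d$, together with a decoding POVM for each subset of the sites.

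\begin{corollary}[Reduction to one window]\label{cor:reduction}
Suppose that $\tau\geq L$ and that no code of length $L$ attains the dimension bound for $\pi$ on every subset of its sites. Then $P_a^*(\pi)<s_n(\pi)$.
\end{corollary}
\begin{proof}
The total deficit $\sum_S(\Pi(d^{|S|})-P_S)$ is continuous and positive on the compact set of codes of length $L$, so it is at least some $\delta>0$. Apply Lemma~\ref{lem:window} to a silent window $J$ of length $L$, with $S_0=\emptyset$. On the patterns $S\subseteq J$, any protocol is a mixture of codes with weights $E_f$. Its total deficit on these patterns is therefore at least $\delta$. Every pattern has positive probability and nonnegative deficit, so the success probability is bounded away from $s_n(\pi)$ uniformly over protocols.
\end{proof}

\section{Exact performance with delayed feedback}\label{sec:exact}

\subsection{The delay thresholds}
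In the following statements, $d\geq2$, $0<p<1$, and $a$ is any schedule on $n$ uses with delay $\tau$. Every equality is attained with computational-basis inputs and erasure acknowledgments.

\begin{theorem}[Equiprobable messages]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $\tau\leq\max\{3,\lambda\}$, then $P_a^*(M)=s_n(M)$ for every $M\geq1$.
\item[(b)] If $\tau>\max\{3,d\}$, then $P_a^*(M)<s_n(M)$ for $M=4$ when $d=2$, and for $M=d^{d-1}+1$ when $d\geq3$.
\end{enumerate}
In particular, the equivalence \eqref{eq:intro-main} holds when $d$ is a prime power.
\end{theorem}

\begin{theorem}[Message sizes that are powers of $d$]\label{thm:powers}
\leavevmode
\begin{enumerate}
\item[(a)] If $\tau\leq\lambda+1$, then $P_a^*(d^k)=s_n(d^k)$ for every integer $k\geq0$.
\item[(b)] If $\tau\geq d+2$, then $P_a^*(d^2)<s_n(d^2)$. If moreover the delay is constant and $n\geq2d$, then $P_a^*(d^k)<s_n(d^k)$ whenever $2\leq k\leq n-2$.
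\end{enumerate}
\end{theorem}

\begin{theorem}[Arbitrary message distributions]\label{thm:priors}
\leavevmode
\begin{enumerate}
\item[(a)] If $\tau\leq\lambda$, then $P_a^*(\pi)=s_n(\pi)$ for every $\pi$.
\item[(b)] If $\tau\geq d+1$, then $P_a^*(\pi)<s_n(\pi)$ whenever $\pi_d>\pi_{d+1}$ and $\pi_{d^2}>\pi_{d^2+1}$.
\end{enumerate}
\end{theorem}

By \eqref{eq:dimension}, each part (a) requires only a protocol. In the protocols of this section, $f_i$ states whether use $i$ was erased.

\subsection{A protocol for delay three in every dimension}
With delay three, Alice is unsure about two transmissions, so Bob can be in any of four situations. She chooses a symbol that divides his remaining candidates evenly in all four.

A family of sets is \emph{laminar} if any two members are disjoint or nested. We use the fact that the incidence matrix of a union of two laminar families is totally unimodular~\cite[Theorem~41.11]{Schrijver03}.

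\begin{lemma}[Equitable coloring]\label{lem:color}
Given two laminar families on a finite set, there is a coloring with $d$ colors such that each member $A$ of either family contains each color $\lfloor|A|/d\rfloor$ or $\lceil|A|/d\rceil$ times.
\end{lemma}
\begin{proof}
Use induction on $d$, the case $d=1$ being trivial. The constraints $0\leq z\leq1$ and $\lfloor|A|/d\rfloor\leq\sum_{m\in A}z_m\leq\lceil|A|/d\rceil$ are met by the constant vector $1/d$. By total unimodularity they have an integral solution, which we take as one color class. The number of uncolored elements of $A$ then lies between $(d-1)\lfloor|A|/d\rfloor$ and $(d-1)\lceil|A|/d\rceil$. Apply the induction hypothesis to the uncolored elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for $\tau\leq3$]
At use $i$, Alice sends the basis state labeled by $h_i(m)$, where the coloring $h_i$ of $[M]$ depends only on $S\cap[i-3]$. We define it recursively, taking $h_j$ constant for $j\leq0$.

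Let $\cP$ be the partition of $[M]$ by the values of $h_j$ for $j\in S\cap[i-3]$. Let $\cP'$, $\cP''$, and $\cP'''$ be its refinements by $h_{i-2}$, by $h_{i-1}$, and by both. The cells of $\cP,\cP',\cP'''$ form one laminar family, and the cells of $\cP''$ form another. Choose $h_i$ by Lemma~\ref{lem:color}, using a rule known to both parties.

Whatever happened at uses $i-2$ and $i-1$, the messages compatible with Bob's observations before use $i$ form a cell of one of these four partitions. By induction, on any pattern with $k$ survivors, each of the $d^k$ possible received words is compatible with $\lfloor M/d^k\rfloor$ or $\lceil M/d^k\rceil$ messages. Exactly $\min\{M,d^k\}$ words therefore occur. Decoding each to a compatible message gives $P_S=\min\{1,d^k/M\}$.
\end{proof}

\subsection{A protocol with interleaved polynomial streams}\label{subsec:poly}
Let $R$ be the product of the finite fields whose orders are the prime-power factors of $d$. This ring has $d$ elements, and it contains $\alpha_1,\ldots,\alpha_\lambda$ with invertible pairwise differences. Identify $R$ with the computational basis and with the digits $0,\ldots,d-1$, matching the zeros. Represent $m$ by the polynomial $g_m\in R[z]$ whose coefficient of $z^r$ is the digit of weight $d^r$ in $m-1$. Then $\deg g_m<k$ exactly when $m\leq d^k$, with $\deg0=-\infty$.

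\begin{proof}[Proof of Theorem~\ref{thm:priors}(a) and the rest of Theorem~\ref{thm:main}(a)]
Assign the uses cyclically to $\lambda$ streams. Stream $j$ carries the coefficients $c_{j,0},c_{j,1},\ldots$ of the expansion
\[
 g_m(z)=\sum_{r\geq0}c_{j,r}(z-\alpha_j)^r,
\]
repeating each one until it is acknowledged. Consecutive uses of a stream are $\lambda\geq\tau$ steps apart, so the acknowledgments arrive in time.

If $k_j$ uses of stream $j$ survive, Bob knows $g_m$ modulo $(z-\alpha_j)^{k_j}$. These moduli are pairwise comaximal. By the Chinese remainder theorem, he can compute the remainder of $g_m$ modulo their product, which is monic of degree $K$. He outputs the message represented by that remainder. This is correct whenever $m\leq d^K$, so $P_S=\Pi(d^{|S|})$ on every pattern.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:powers}(a)]
For $M=d^k$, the messages are all polynomials of degree less than $k$. Add one more stream, which carries the coefficients of $z^{k-1},z^{k-2},\ldots,z^0$, followed by zeros. Suppose that $k_\infty$ of its uses survive. Two messages give the same observations exactly when their difference has degree less than $k-k_\infty$ and is divisible by $\prod_j(z-\alpha_j)^{k_j}$, which is monic of degree $K-k_\infty$. There are $d^{\max\{k-K,0\}}$ such differences. Guessing among the compatible messages thus succeeds with probability $\min\{1,d^{K-k}\}$.
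\end{proof}

\begin{remark}[Maximum error]
For equiprobable messages, a random cyclic shift of the labels sent in $f_0$ equalizes the individual error probabilities, as in~\cite{Wilde26}. Theorems~\ref{thm:main} and~\ref{thm:powers} therefore hold for the worst-message success probability as well.
\end{remark}

\section{Strict gaps from product bases}\label{sec:gap}
We now prove part (b) of Theorems~\ref{thm:powers} and~\ref{thm:priors}. In both cases, equality forces the codewords to form product bases on many subsets at once. The next lemma allows for systems received before the silent window, which Bob may have measured and reported on.

\begin{lemma}[Equality conditions]\label{lem:rigid}
Let $1\leq r<L$, let $E\geq0$ be a nonzero operator on $Q_0$, and let $\rho^m$ be finitely many states on $Q_0Q_1\cdots Q_L$, where $Q_1,\ldots,Q_L$ have dimension $d$. Put $p_m\coloneqq\Tr[E\rho^m_0]$. Suppose that for each $r$-element set $S\subseteq[L]$ there are $T^S_m\geq0$ with
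\begin{equation}
 \sum_mT^S_m=E\otimes I_S,\qquad \Tr[T^S_m\rho^m_{0S}]=\Tr[T^S_m]=p_m.
 \label{eq:rigid}
\end{equation}
Then the states with $p_m>0$ are pure products $\ket{v_m}\ket{u_{m,1}}\cdots\ket{u_{m,L}}$, and their restrictions to each $Q_0Q_S$ form an orthonormal basis of $\supp E\otimes Q_S$. If $r=2$ or $r=L-2$, then $L\leq d+1$.
\end{lemma}
\begin{proof}
Discard the messages with $p_m=0$, for which $T^S_m=0$. For the others, $\Tr[T^S_m(I-\rho^m_{0S})]=0$ shows that $\rho^m_{0S}$ is pure and $T^S_m=p_m\rho^m_{0S}$. Every singleton in $[L]$ is the difference of two $r$-element sets, so \eqref{eq:purity} makes $\rho^m$ a pure product. Moreover,
\[
 \sum_{m'}p_{m'}\Tr[\rho^{m'}_{0S}\rho^m_{0S}]=\Tr[(E\otimes I_S)\rho^m_{0S}]=p_m.
\]
The term $m'=m$ already equals $p_m$, so the restrictions are orthogonal. They span $\supp E\otimes Q_S$ by \eqref{eq:rigid}.

Suppose that $r=2$. Call one retained message $1$, and put $c_m\coloneqq|\langle v_1|v_m\rangle|^2$ and $y_{m,i}\coloneqq|\langle u_{1,i}|u_{m,i}\rangle|^2$. The basis projectors on $Q_0Q_iQ_j$ sum to the projector onto $\supp E\otimes Q_iQ_j$. Taking partial traces and pairing with message $1$ gives
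\begin{equation}
 \sum_{m\neq1}c_m=d^2-1,\qquad \sum_{m\neq1}c_m\sum_{i=1}^Ly_{m,i}=L(d-1).
 \label{eq:plotkin}
\end{equation}
If $m\neq1$ and $c_m>0$, orthogonality gives $y_{m,i}y_{m,j}=0$ for $i\neq j$, so $\sum_iy_{m,i}\leq1$. Hence $L(d-1)\leq d^2-1$.

Suppose that $r=L-2$. The vectors obtained from codeword $m$ by changing one factor $u_{m,i}$ span a space of dimension $1+L(d-1)$. These spaces are orthogonal for different messages, because two changes leave $Q_0$ and at least $L-2$ sites untouched. There are $d^{L-2}\rank E$ of them inside a space of dimension $d^L\rank E$. Hence $1+L(d-1)\leq d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:powers}(b)]
Let $M=d^k$. We choose a silent window $J$ of length $L=d+2$, a number $r\in\{2,d\}$, and a set $S_0$ of $k-r$ uses preceding $J$. For $k=2$, take any such window and $r=2$. For constant delay and $n\geq2d$, take the last $d+2$ uses, with $r=2$ if $k\leq n-d$ and $r=d$ otherwise. In both cases $0\leq k-r\leq n-d-2$.

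For data $(E,\rho^m,T^S_m)$ satisfying the first condition in \eqref{eq:rigid}, define
\[
 \Delta\coloneqq\sum_{|S|=r}\sum_m\big(\Tr[T^S_m]+\Tr[E\rho^m_0]-2\Tr[T^S_m\rho^m_{0S}]\big).
\]
Since $\rho^m_{0S}\leq I$ and $T^S_m\leq E\otimes I_S$, we have $\Delta\geq0$, with equality only if all of \eqref{eq:rigid} holds. By Lemma~\ref{lem:rigid}, $\Delta$ has no zero on the compact set of data with $\Tr E=1$. Homogeneity in $(E,T)$ then gives $\Delta\geq\delta\Tr E$ for some $\delta>0$ depending only on $d$, $k$, and $r$.

Apply this to each $f$ in Lemma~\ref{lem:window} and sum over $f$. As $\sum_f\Tr E_f=d^{k-r}$, the identities \eqref{eq:window} yield
\[
 2M\sum_{S\subseteq J,\ |S|=r}(1-P_{S_0\cup S})\geq\delta\,d^{k-r}.
\]
The dimension bound equals one on these patterns, so the loss is bounded below uniformly over protocols.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priors}(b)]
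By Corollary~\ref{cor:reduction}, it suffices to exclude a code of length $L=d+1$ that attains every dimension bound. By the equality condition after \eqref{eq:dimension}, such a code decodes messages $1,\ldots,d^2$ perfectly from any two sites, and messages $1,\ldots,d$ perfectly from any one site.

On two sites, the first $d^2$ effects each have trace at least one. They therefore have trace exactly one, and the other effects vanish. Lemma~\ref{lem:rigid} applies to these $d^2$ messages with trivial $Q_0$, $E=1$, and $r=2$. Messages $2,\ldots,d$ are orthogonal to message $1$ at every site, so they contribute nothing to the second sum in \eqref{eq:plotkin}. Thus $L(d-1)\leq d^2-d$, contradicting $L=d+1$.
\end{proof}

\section{A strict gap at the critical delay}\label{sec:critical}
Theorem~\ref{thm:powers}(b) contains Theorem~\ref{thm:main}(b) for $d=2$. For $d\geq3$, Theorem~\ref{thm:main}(b) follows from Corollary~\ref{cor:reduction} and the next proposition, whose proof occupies this section.

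\begin{proposition}\label{prop:critical}
Let $d\geq3$, $L=d+1$, and $M=d^{L-2}+1$. No code of length $L$ with $M$ equiprobable messages attains the dimension bound on all sets of $L-1$ sites and all sets of $L-2$ sites.
\end{proposition}

Assume that such a code exists. With the decoders fixed, each $P_S$ is an average over choices of pure components of the codewords, and no choice exceeds the dimension bound. We may therefore take the codewords to be pure states $\psi^m=\ket{\psi^m}\bra{\psi^m}$. Note that $L\geq4$.

\subsection{The equality conditions}
Decoding is perfect after one erasure, so
\begin{equation}
 \psi^m_{\bar\imath}\,\psi^{m'}_{\bar\imath}=0\qquad\text{for every site $i$ and all }m\neq m'.
 \label{eq:packing}
\end{equation}
Now fix a pair $e$ of sites, and let $(T_m)_m$ be the decoder on $\bar e$. Equality means $\sum_m\Tr[T_m(I-\psi^m_{\bar e})]=0$. Hence $T_m=t_m\psi^m_{\bar e}$, where $0\leq t_m\leq1$ and $\psi^m_{\bar e}=\ket{\phi_m}\bra{\phi_m}$ is pure whenever $t_m>0$. Since $\sum_mt_m=M-1$, the operator
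\begin{equation}
 U_{\bar e}\coloneqq\sum_m\psi^m_{\bar e}-I=\sum_m(1-t_m)\psi^m_{\bar e}
 \label{eq:excess}
\end{equation}
is a state. Let $W_e\coloneqq\{m:t_m<1\}$. There are two possibilities.
\begin{enumerate}
\item[(A)] Some $t_m$ is zero. Then $W_e=\{m\}$, and the other codewords restrict to an orthonormal basis on $\bar e$.
\item[(B)] All $t_m$ are positive. The Gram matrix of the vectors $\sqrt{t_m}\ket{\phi_m}$ is then a projector of corank one. It equals $I-cc^\dagger$ for a unit vector $c$ with $|c_m|^2=1-t_m$. Thus the vectors $\phi_m$ with $m\in W_e$ are pairwise nonorthogonal. Up to scale they satisfy exactly one linear relation, all of whose coefficients are nonzero. By \eqref{eq:packing}, their codewords have mutually orthogonal marginals at either site of $e$, so $2\leq|W_e|\leq d$.
\end{enumerate}
In both cases the following facts hold.
\begin{enumerate}
\item[(F1)] Two codewords outside $W_e$ are orthogonal on $\bar e$.
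\item[(F2)] Each member of $W_e$ is nonorthogonal on $\bar e$ to some other codeword.
\item[(F3)] For $m\in W_e$, the marginal $\psi^m_{\bar e}$ is bounded by a multiple of $U_{\bar e}$.
\item[(F4)] If $\psi^m_e$ is mixed, then $W_e=\{m\}$ and $U_{\bar e}=\psi^m_{\bar e}$.
\end{enumerate}
For $A\subseteq\bar e$, the marginal of $U_{\bar e}$ on $A$ is $U_A\coloneqq\sum_m\psi^m_A-d^{L-2-|A|}I$, which does not depend on $e$. Call a site $l$ \emph{pure} if $U_l$ is pure.

\subsection{Three pure sites}
We first control entangled codewords and the linear relations in case (B).

\begin{lemma}[A redundant tensor factor]\label{lem:redundant}
Let $\phi_m=u_{m,1}\otimes\cdots\otimes u_{m,k}$, $m\in W$, be a finite nonempty family of nonzero vectors whose span has dimension at most $k$. There is a site $l$ with the following properties.
\begin{enumerate}
\item[(i)] If the vectors are linearly independent, they remain so after factor $l$ is deleted.
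\item[(ii)] If they satisfy exactly one linear relation up to scale, and all its coefficients are nonzero, then the vectors $u_{m,l}$ are parallel.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale the factors so that, at each site, some linear functional equals one on all of them. Let $\cF_j\subseteq\mathbb C^W$ consist of the functions $m\mapsto\varphi(u_{m,j})$ with $\varphi$ linear. Each $\cF_j$ contains the constants. Write $\cF_1\cdots\cF_j$ for the span of pointwise products. These spaces increase from the constants, at $j=0$, to a space $\cF$, at $j=k$, whose dimension equals that of the span of the $\phi_m$.

There are $k$ steps and $\dim\cF\leq k$, so some step $l$ gives no increase. It follows that $\cF=\prod_{j\neq l}\cF_j$ and $\cF_l\cF=\cF$. The first identity proves (i). In (ii), $\cF$ is the hyperplane annihilated by the coefficient vector $(\gamma_m)_m$ of the relation. For $g\in\cF_l$, the vector $(\gamma_mg(m))_m$ also annihilates $\cF$. It is thus proportional to $(\gamma_m)_m$, so $g$ is constant.
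\end{proof}

Since $|\bar e|=d-1$ and $|W_e|\leq d$, part (ii) gives a fifth fact in case (B). It is immediate in case (A).
\begin{enumerate}
\item[(F5)] If every codeword in $W_e$ is a product over all sites, then $\bar e$ contains a pure site.
\end{enumerate}

For an operator $N$ on the $L$ sites, define
\begin{equation}
 \cB(N)\coloneqq\sum_{i=1}^LN_{\bar\imath}\otimes I_i-dN.
 \label{eq:ball}
\end{equation}
If $\psi$ is a pure product state, then $L=d+1$ gives $\cB(\psi)=\psi+\sum_i\psi_{\bar\imath}\otimes(I-\psi_i)$. This is the projector onto its \emph{ball}, the span of all single-site changes of $\ket\psi$. The ball has dimension $1+L(d-1)=d^2$. Let $G$ index the product codewords, and put
\begin{equation}
 Y\coloneqq\sum_{m\in G}\cB(\psi^m).
\end{equation}
By \eqref{eq:packing}, a codeword is orthogonal to the ball of every other codeword in $G$. Thus
\begin{equation}
 Y\ket{\psi^m}=\ket{\psi^m}\quad(m\in G),\qquad Y\ket{\psi^m}=0\quad(m\notin G).
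 \label{eq:Y-action}
\end{equation}

\begin{lemma}\label{lem:three}
At most one codeword is not a product. If there is such a codeword $\chi$, then $U_l=\chi_l$ for every site $l$. In either case, at least three sites are pure.
\end{lemma}
\begin{proof}
By \eqref{eq:purity}, a codeword that is mixed at site $i$ is pure on at most one pair containing $i$. Suppose that two codewords are not products. If both are mixed at a common site, then both are mixed on one of the $L-1\geq3$ pairs containing it. Otherwise, both are mixed on a pair consisting of one mixed site of each. Either conclusion contradicts (F4).

If all codewords are products, (F5) says that no pair contains all the pure sites. There are then at least three.

Now let $\chi$ be the unique nonproduct codeword. It has at least two mixed sites. Given $l$, choose a mixed site $i\neq l$. At least two pairs contain $i$ and avoid $l$, and $\chi$ is mixed on one of them. Hence $U_l=\chi_l$ by (F4). Put
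\begin{equation}
 D^e\coloneqq U_{\bar e}-\chi_{\bar e}=\sum_{m\in G}\psi^m_{\bar e}-I.
\end{equation}
By (F4), $D^e=0$ whenever $\chi_e$ is mixed. If $D^e=0$ for every pair, the $d^{L-2}$ product codewords would be orthonormal on every $\bar e$. Their balls would be mutually orthogonal and fill the space, giving $Y=I$, contrary to \eqref{eq:Y-action}. Fix a pair with $D^e\neq0$. Then $\chi$ is a product across $e$ and $\bar e$.

Suppose that at most two sites are pure. For each $l\in\bar e$, the state $\chi$ is mixed at some site of $e\cup\{l\}$. So $\chi_{\{i,l\}}=\chi_i\otimes\chi_l$ is mixed for some $i\in e$. As $\Tr_lD^e$ is a partial trace of $D^{\{i,l\}}=0$, we obtain
\begin{equation}
 \Tr_lD^e=0\qquad\text{for all }l\in\bar e.
 \label{eq:D-trace}
\end{equation}
No site $l\in\bar e$ is pure, since otherwise $D^e=U_l\otimes\Tr_lD^e=0$. By (F5), $\chi$ belongs to $W_e$. Case (A) would give $D^e=0$, so case (B) holds.

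The other members of $W_e$ restrict to at most $d-1$ linearly independent product vectors $\phi_m=\bigotimes_{l\in\bar e}u_{m,l}$. Their span contains the restriction of $\chi$, and hence the support of $D^e$. Write $D^e=\sum_{m,m'}\beta_{mm'}\ket{\phi_m}\bra{\phi_{m'}}$. Apply \eqref{eq:D-trace} at the site $l$ given by Lemma~\ref{lem:redundant}(i). Linear independence after deleting that site gives $\beta_{mm'}\langle u_{m',l}|u_{m,l}\rangle=0$ for all $m,m'$. These inner products are nonzero by (B). Thus $D^e=0$, a contradiction.
\end{proof}

\subsection{Partial traces of the ball projectors}
\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Label three pure sites $1,2,3$, and choose bases there so that $U_l=\ket0\bra0$. Define the state $U\coloneqq U_1\otimes U_2\otimes U_3\otimes U_{\{4,\ldots,L\}}$. Its marginal on each $\bar e$ is the operator in \eqref{eq:excess}. Put $N\coloneqq U$ if all codewords are products, and $N\coloneqq U-\chi$ otherwise. In both cases $N$ has the factor $\ket{000}\bra{000}$ on the first three sites, and
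\[
 \sum_{m\in G}\psi^m_{\bar e}=I+N_{\bar e}\qquad\text{for every pair }e.
\]
For any operator $X$, \eqref{eq:ball} gives $\Tr_j\cB(X)=\sum_{i\neq j}X_{\overline{\{i,j\}}}\otimes I_i$. This sum has $L-1=d$ terms, so the Hermitian operator
\begin{equation}
 H\coloneqq Y-I-\cB(N)\qquad\text{satisfies}\qquad\Tr_jH=0\quad\text{for every site }j.
 \label{eq:H}
\end{equation}

\paragraph{Step 1: vanishing blocks of $H$.}
Let $F\coloneqq(I-U_1)\otimes(I-U_2)\otimes(I-U_3)\otimes I$. Then $\cB(N)F=0$. Since $F$ acts trivially on site $4$, \eqref{eq:H} gives $\Tr[F(Y-I)]=\Tr[FH]=0$.

We claim that also $\Tr[F\,\cB(\psi^m)\cB(\psi^{m'})]=0$ for distinct $m,m'\in G$. By \eqref{eq:packing}, the two codewords are orthogonal at two or more sites. Expand both projectors using \eqref{eq:ball}. A term can be nonzero only if they are orthogonal at exactly two sites, forming a pair $e$, and the two identity factors occupy $e$. In that case (F1) puts one of the codewords in $W_e$. By (F3), its factor at a site $l\in\{1,2,3\}\setminus e$ is $U_l$. Each remaining term then contributes the factor $\Tr[(I-U_l)\psi^m_l\psi^{m'}_l]=0$, which proves the claim.

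Summing over $m\neq m'$ gives $\Tr[F(Y^2-Y)]=0$. Therefore $\Tr[F(Y-I)^2]=0$, and so $FH=F(Y-I)=0$.

For $x,y\in\{0,\ldots,d-1\}^3$, let $H_{x,y}\coloneqq\bra xH\ket y$, an operator on sites $4,\ldots,L$. We have shown that $H_{x,y}=0$ if $x$ has no zero coordinate. If $x_l=y_l=0$, then $\Tr_lH=0$ expresses $-H_{x,y}$ as the sum of the blocks in which these two zeros are replaced by a common nonzero symbol. By induction on the number of zeros of $x$, we get $H_{x,y}=0$ whenever $y$ vanishes at every coordinate where $x$ does. In particular,
\begin{equation}
 HF_0=0,\qquad F_1HF_1=0,
 \label{eq:blocks}
\end{equation}
where $F_0\coloneqq U_1\otimes U_2\otimes U_3\otimes I$ and $F_1\coloneqq(I-U_1)\otimes U_2\otimes U_3\otimes I$.

\paragraph{Step 2: there is no entangled codeword.}
Suppose that $\chi$ exists. It lies in the range of $F_0$, so \eqref{eq:Y-action} and \eqref{eq:blocks} give $\Tr[\chi\,\cB(N)]=-1$.

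We now evaluate this trace from \eqref{eq:ball}. If site $i$ is not pure, then $\chi_{\{1,i\}}$ is mixed, and $N_{\bar\imath}=U_1\otimes D^{\{1,i\}}=0$. If site $i$ is pure, then both $\chi$ and $N$ have the factor $U_i$, so $\Tr[\chi(N_{\bar\imath}\otimes I_i)]=\Tr[\chi N]$. With $\nu\leq L-2=d-1$ pure sites, we find
\[
 \Tr[\chi\,\cB(N)]=(\nu-d)\Tr[\chi N]=(d-\nu)(1-\Tr[\chi U])\geq0.
\]
This contradiction shows that all codewords are products and $N=U$.

\paragraph{Step 3: product codewords are also impossible.}
By \eqref{eq:Y-action}, $H\ket{\psi^m}=-\cB(U)\ket{\psi^m}$. Hence $F_0\cB(U)\ket{\psi^m}=0$ by \eqref{eq:blocks}. Equation~\eqref{eq:excess} shows that $U$ is a mixture of pure product states $\upsilon$ beginning with $\ket{000}$. Each of them satisfies
\[
 F_0\cB(\upsilon)=\upsilon+\sum_{i\geq4}\upsilon_{\bar\imath}\otimes(I-\upsilon_i)\geq\upsilon_{\bar4}\otimes I_4.
\]
Take $e=\{1,4\}$, so that $U_{\bar4}=U_1\otimes U_{\bar e}$. It follows that
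\begin{equation}
 \Tr[U_1\psi^m_1]\,\Tr[U_{\bar e}\psi^m_{\bar e}]=0\qquad\text{for every }m.
 \label{eq:avoid}
\end{equation}

Choose $m'\in W_e$ and, by (F2), another codeword $m$ that is nonorthogonal to it on $\bar e$. By (F3), the second factor in \eqref{eq:avoid} is positive for both. Both codewords are therefore orthogonal to $\ket0$ at site $1$. Also by (F3), codeword $m'$ equals $\ket{00}$ at sites $2,3$.

Let $\xi\coloneqq\psi^m_1\otimes\psi^{m'}_{\bar1}$. Both $\xi$ and $\psi^{m'}$ are supported in the range of $F_1$, and $F_1\cB(U)F_1=(I-U_1)\otimes U_{\bar1}$ has the same expectation in the two states. Equations~\eqref{eq:blocks} and \eqref{eq:Y-action} give
\[
 \Tr[Y\xi]=\Tr[Y\psi^{m'}]=1.
\]
However, $\xi$ lies in the ball of $m'$, and $\cB(\psi^m)\geq\psi^m_{\bar4}\otimes I_4$. Hence
\[
 \Tr[Y\xi]\geq1+\Tr[\psi^m_{\bar e}\psi^{m'}_{\bar e}]>1.
\]
This contradiction proves the proposition, and with it Theorem~\ref{thm:main}(b).
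\end{proof}

\section{Consequences for infrequent and lost reports}\label{sec:consequences}

\subsection{The minimum number of reports}
Reports that become available together can be merged into one. We therefore say that a schedule \emph{uses $\ell$ reports} if $a$ takes $\ell$ distinct positive values. The initial report $f_0$ is not counted.

\begin{corollary}[Infrequent feedback]\label{cor:reports}
Let $d\geq3$ be a prime power and $0<p<1$. The least number of reports in a schedule with $P_a^*(M)=s_n(M)$ for all $M$ is $\lceil n/d\rceil-1$. This many reports, each an integer in $\{0,\ldots,d\}$, suffice to attain $s_n(\pi)$ for every $\pi$.
\end{corollary}
\begin{proof}
With $\ell$ reports, the uses split into at most $\ell+1$ intervals on which $a$ is constant. Each is silent, so $\tau\geq n/(\ell+1)$. Theorem~\ref{thm:main}(b) gives the lower bound.

For achievability, divide the uses into batches of $d$, the last possibly shorter. After every batch but the last, Bob reports how many of its transmissions survived. If $c$ transmissions survived before the current batch, Alice discards the lowest $c$ coefficients of $g_m$ and divides by $z^c$. She sends the values of the resulting polynomial at $\alpha_1,\ldots,\alpha_d$, in this order.

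For a fixed pattern, the received word is linear in $g_m$. Let $g\neq0$ have degree less than $K$. Some batch has $c$ earlier survivors and $k$ survivors of its own with $c\leq\deg g<c+k$. The polynomial derived from $g$ in that batch is nonzero and has degree less than $k$, so one of its $k$ received values is nonzero. The encoding is thus injective on polynomials of degree less than $K$. Bob can decode all messages $m\leq d^K$, which attains \eqref{eq:dimension}.
\end{proof}

\subsection{Feedback that can be lost}
Suppose now that each of $f_1,\ldots,f_{n-1}$ arrives immediately with probability $1-\eta$ and is otherwise erased, independently of everything else. Let $P^*_\eta(M)$ be the optimal success probability for equiprobable messages. The delay threshold determines the order of the loss in $\eta$.

\begin{corollary}[Lost reports]\label{cor:lost}
Let $d$ be a prime power, $0<p<1$, $t\coloneqq\max\{3,d\}$, and $n>t$. There is a constant $\kappa>0$, depending only on $n,d,p$, such that for all $\eta\in[0,1]$,
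\begin{equation}
 \kappa\,\eta^t\leq\sup_M\big(s_n(M)-P^*_\eta(M)\big)\leq(n-t)\,\eta^t.
\end{equation}
\end{corollary}
\begin{proof}
Let each report list all forward erasures so far. Unless $t$ consecutive reports are lost, Alice can run the delay-$t$ protocol of Theorem~\ref{thm:main}(a). The exceptional event has probability at most $(n-t)\eta^t$ and is independent of the message and the forward pattern. This gives the upper bound.

For the lower bound, take the message size in Theorem~\ref{thm:main}(b), and condition on the set of lost reports. Each conditional protocol obeys \eqref{eq:dimension}. With probability $\eta^t$, the last $t$ reports are all lost. The conditional protocol then respects the schedule $a(i)=\min\{i-1,n-t-1\}$, whose delay is $t+1$. Take $\kappa\coloneqq s_n(M)-P_a^*(M)$, which is positive by that theorem.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

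\subsection{Summary of results}
The exact formula of~\cite{Wilde26} does not need immediate feedback in any dimension. For prime-power $d$ and $0<p<1$, it holds for all message sizes precisely when the delay is at most $\max\{3,d\}$. The threshold becomes $d+1$ for powers of $d$, and $d$ for the extension to all message distributions. Classical protocols reach these three thresholds, and quantum encodings and memories extend none of them.

\subsection{Directions for future research}
When $d$ is not a prime power, our results only place the threshold for equiprobable messages between $\max\{3,\lambda\}$ and $d$. Already for $M=d^2$, a classical code that attains the bound on a silent window of length $L$ amounts to $L-2$ mutually orthogonal Latin squares of order $d$. It would be interesting to know whether quantum encodings raise the threshold in such dimensions.

Our strict gaps come from compactness and are not explicit. Estimating them, and finding the optimal success probability just beyond each threshold, remain open.

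\end{document}
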